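\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etal}{\emph{et al.}}

\title{The Price of Optimal Margins:\\ Tight Generalization Bounds for Boosted Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margins are the standard tool for bounding the error of boosted classifiers. Gr{\o}nlund, Kamma, Larsen, Mathiasen and Nelson (2019) proved two margin-based lower bounds. One applies to every learning algorithm. The other is larger by a logarithmic factor, but only asserts that some voting classifier with good margins generalizes poorly. They asked whether an algorithm that outputs a voting classifier can avoid this factor.

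We strengthen the lower bound and answer the question. First, for sample sizes up to polynomial in the number of hypotheses, we construct instances on which \emph{every} minimizer of the empirical margin loss pays all the logarithmic factors of the tight uniform margin bound. Second, for every finite hypothesis set and every level of margin loss, we give an algorithm that outputs a voting classifier and pays none of them. Its excess error is optimal up to a constant. When the margin loss is zero, we obtain the optimal error for all classes of finite VC-dimension. Thus an optimal weak-to-strong learner can output a single weighted majority vote.
\end{abstract}

\section{Introduction}
A boosting algorithm such as AdaBoost~\cite{FS97} predicts by a weighted vote among simple classifiers. These come from a \emph{hypothesis set} $\H$ of functions $\Xs\to\{-1,1\}$. A \emph{voting classifier} is a convex combination $f=\sum_h\alpha_hh$ of members of $\H$, and $C(\H)$ is the set of all of them. The \emph{margin} of $f$ on an example $(x,y)$ is $yf(x)$. For a distribution $\D$ over $\Xs\times\{-1,1\}$ and a sample $S\sim\D^m$, write
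\[
\L_\D(f)=\Pr_{\D}[yf(x)<0],\qquad \L^\theta_\D(f)=\Pr_{\D}[yf(x)<\theta],\qquad \L_S^\theta(f)=\Pr_{(x,y)\sim S}[yf(x)<\theta]
\]
for the error, the margin loss and the empirical margin loss of $f$.

Schapire \etal~\cite{SFBL98} showed that a small empirical margin loss implies a small error, however many hypotheses take part in the vote. Their bound was sharpened by Breiman~\cite{Bre99}, by Gao and Zhou~\cite{GZ13}, and most recently by Larsen and Schalburg~\cite{LS25}. Put $K=\theta^{-2}\ln|\H|$. The last of these bounds says that with high probability, every $f\in C(\H)$ satisfies
\begin{equation}\label{eq:uniform}
\L_\D(f)\le\tau+O\left(\frac{K\ln(m/K)}{m}+\sqrt{\frac{\tau K\ln(e/\tau)}{m}}\right),\qquad\text{where }\tau=\L_S^\theta(f),
\end{equation}
provided that $m>eK$.

Gr{\o}nlund \etal~\cite{GKLMN19} gave lower bounds of two kinds. Their \emph{algorithmic} bound (Theorem~1 there) provides, for every learning algorithm $\A$, a distribution and a fixed $f\in C(\H)$ such that, with probability at least $1/100$, we have $\L_S^\theta(f)\le\tau$ while the output $f_{\A,S}$ of $\A$ has
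\begin{equation}\label{eq:alg}
\L_\D(f_{\A,S})\ge\tau+\Omega\left(\frac Km+\sqrt{\frac{\tau K}{m}}\right).
\end{equation}
Their \emph{existential} bound (Theorem~2 there) gains a factor $\ln m$ in the first term, but holds only for one adversarially chosen classifier with $\L_S^\theta(f)\le\tau$. Gr{\o}nlund, Kamma and Larsen~\cite{GKL20} improved the existential bound, and it now matches~\eqref{eq:uniform}.

This settles uniform convergence, but not learning. An existential bound gives no reason why an algorithm should pick the bad classifier, even if all it does is optimize margins. Which algorithms pay the logarithmic factors that separate \eqref{eq:uniform} from \eqref{eq:alg}? And, as asked in~\cite{GKLMN19}, can an algorithm that outputs a voting classifier avoid them?

\subsection{Our Results}
Our first theorem turns the existential bound into a bound for every algorithm that minimizes the empirical margin loss. All hidden constants in this paper are universal.

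\begin{theorem}\label{th:lower}
Let $N$ be a large enough integer, $\theta\in(1/N,1/40)$, $\tau\in[0,1/2]$ and $K=\theta^{-2}\ln N$. Let $m\ge K\ln^2K$ and $\Lambda=\ln\min\{N,\,m/K,\,e/\tau\}$. There are a set $\Xs$, a hypothesis set $\H$ with $\ln|\H|=\Theta(\ln N)$ and a distribution $\D$ such that with probability at least $9/10$ over $S\sim\D^m$,
\begin{enumerate}
\item $\min_{f\in C(\H)}\L_S^\theta(f)\le\tau$; and
\item \emph{every} $f\in C(\H)$ attaining this minimum has
$\displaystyle\L_\D(f)\ge\tau+\Omega\left(\frac{K\Lambda}{m}+\sqrt{\frac{\tau K\Lambda}{m}}\right)$.
\end{enumerate}
\end{theorem}

For $m\le N^{O(1)}$, the second point is equivalent to
\[
\L_\D(f)\ge\tau+\Omega\left(\frac{K\ln(m/K)}{m}+\sqrt{\frac{\tau K\ln(e/\tau)}{m}}\right),
\]
which matches both terms of~\eqref{eq:uniform}. (To check this, put $a=m/K$. If $\tau\le e/a$ then $\tau\ln(e/\tau)\le(e/a)\ln a$, and otherwise $\ln a\le\ln(e/\tau)+\sqrt{\tau a}$.) In this range the theorem therefore implies the existential bounds of~\cite{GKLMN19,GKL20}. For larger $m$ our logarithms are capped at $\ln N$, while the existential bounds keep growing.

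For $\tau=0$, the theorem says that margin $\theta$ can be attained on the whole sample, and that all classifiers attaining it are suboptimal. This includes every classifier that maximizes the minimal margin, whatever rule is used to break ties.

Our second theorem shows that a different algorithm avoids both logarithmic factors.

\begin{theorem}\label{th:finite}
Let $\H$ be finite, $\theta\in(0,1]$, $\delta\in(0,1)$ and $K_\delta=\theta^{-2}\ln|\H|+\ln(e/\delta)$. There is a deterministic algorithm $\A$ with outputs in $C(\H)$ such that for every distribution $\D$ and every $f^*\in C(\H)$, with probability at least $1-\delta$ over $S\sim\D^m$,
\[
\L_\D(f_{\A,S})\le\L_\D^{\theta/2}(f_{\A,S})\le\tau+O\left(\frac{K_\delta}{m}+\sqrt{\frac{\tau K_\delta}{m}}\right),\qquad\text{where }\tau=\L_\D^\theta(f^*).
\]
\end{theorem}

The algorithm is given $\H$, $\theta$ and $\delta$, but not $\tau$. It is not computationally efficient. By Chebyshev's inequality, the fixed classifier $f$ that accompanies~\eqref{eq:alg} has $\L^\theta_\D(f)\le\tau+O(1/m+\sqrt{\tau/m})$. So Theorem~\ref{th:finite} with $\delta=1/200$ matches~\eqref{eq:alg} wherever that bound applies. The optimal excess error of a learned voting classifier is therefore $\Theta(K/m+\sqrt{\tau K/m})$, and Theorem~\ref{th:lower} cannot be extended to all algorithms.

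For $\tau=0$ we can also replace $\ln|\H|$ by the VC-dimension. Call $\D$ \emph{$\theta$-realizable} if, almost surely, every finite sample $S$ from $\D$ admits an $f\in C(\H)$ with $\L_S^\theta(f)=0$.

\begin{theorem}\label{th:vc}
Let $\H$ have VC-dimension $d\ge1$, and let $\theta\in(0,1]$ and $\delta\in(0,1)$. There is a randomized algorithm $\A$ with outputs in $C(\H)$ such that for every $\theta$-realizable $\D$, with probability at least $1-\delta$ over $S\sim\D^m$ and the choices of $\A$,
\[
\L_\D(f_{\A,S})\le\L_\D^{\theta/2}(f_{\A,S})=O\left(\frac{d}{\theta^2m}+\frac{\ln(e/\delta)}{m}\right).
\]
The algorithm makes $O(\theta^{-2}\ln m\ln(e/\delta))$ calls to an arbitrary procedure that finds a voting classifier with margin $\theta$ on a given subsample.
\end{theorem}

AdaBoost with a weak learner of advantage $\gamma$ is such a procedure, with $\theta=\Omega(\gamma)$~\cite{SFBL98}. The bound is then the optimal rate for weak-to-strong learning, as determined by Larsen and Ritzert~\cite{LR22} for $d=\Omega(\ln(1/\gamma))$.

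\subsection{Related Work}
H{\o}gsgaard, Larsen and Ritzert~\cite{HLR23} showed that AdaBoost loses a logarithmic factor when its weak learner is chosen adversarially, and H{\o}gsgaard~\cite{Hog26} proved the matching upper bound. In Theorem~\ref{th:lower} the algorithm chooses its hypotheses freely, and $\tau$ may be positive. Hanneke, Larsen and Zhivotovskiy~\cite{HLZ24} showed that proper learners lose a factor $\sqrt{\ln(1/\tau)}$ in ordinary agnostic learning. Theorem~\ref{th:finite} shows that there is no such loss for voting classifiers that compete with the margin loss.

For $\tau=0$, Theorem~\ref{th:finite} already follows from Littlestone's Winnow algorithm and online-to-batch conversion~\cite{Lit88,Lit89}. The new case is $\tau>0$. Mathiasen, Qian and Zhivotovskiy~\cite{MQZ26} recently obtained a rate of the same form for agnostic learning of VC classes, and Zou~\cite{Zou26} gave an optimal agnostic learner for partial concept classes, a model that covers margins. These learners are improper. Our proof takes a different route, and its output lies in $C(\H)$.

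The optimal weak-to-strong learners of~\cite{LR22,Lar23,HL25,CLZ26} output a majority of majorities, which need not be a voting classifier over $\H$. Da Cunha, Larsen and Ritzert~\cite{CLR25} studied how close a single vote can come to the optimum. To our knowledge, every earlier bound for a single vote over a VC class, including those of~\cite{CLR25,Hog26}, loses at least a logarithmic factor.

\section{Proof Overview}\label{sec:overview}
\paragraph{Forcing Every Minimizer to Err.}
All labels in our lower bound are $1$, so the margin on $x$ is $f(x)$. We say that $f$ \emph{gives up} $x$ if $f(x)<\theta$. As in~\cite{GKLMN19,GKL20}, the error is placed on points that the sample misses or under-represents. The hypothesis sets of those papers \emph{allow} a classifier to be negative on such points. We need a hypothesis set that \emph{forces} this.

We split the points into groups and make the average margin in each group fall slightly short of $\theta$. A classifier could spread this deficit evenly and be correct everywhere. A minimizer of $\L_S^\theta$ must instead concentrate it on a few rarely sampled points, and it becomes negative there. Two kinds of auxiliary points make this work. \emph{Anchors} enforce the deficit, and \emph{mirrors} limit how much of it one point can absorb.

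\begin{lemma}\label{l:hyp}
Let $N,\theta,K$ be as in Theorem~\ref{th:lower}, and let $r\le n$ be powers of two with $2\le r\le N$. Let $Y$ be a set of at most $N^3$ points, partitioned into groups of size $n$, and let $Y'=\{x':x\in Y\}$ be a disjoint copy of $Y$ (the mirrors). There are a finite set $W$ (the anchors) and a set $\H$ of $N^{O(1)}$ hypotheses on $Y\cup Y'\cup W$, with only $O(r^2/\theta^2)$ distinct restrictions to $W$, such that the following holds.
\begin{enumerate}
\item If $A\subseteq Y$ has exactly $n/r$ points in each group and $|A|\le K/144$, then some $f_A\in C(\H)$ gives up no point outside $A$.
\item If $f\in C(\H)$ gives up less than a $1/576$ fraction of $W$, then for every group $G$ and every $x\in Y$,
\begin{equation}\label{eq:regular}
\sum_{w\in G}(\theta-f(w))\ge\frac{4\theta n}{r}\qquad\text{and}\qquad f(x)\ge f(x')-7\theta .
\end{equation}
\end{enumerate}
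\end{lemma}

\paragraph{Short Lists of Voting Classifiers.}
For Theorem~\ref{th:finite}, call an example an \emph{outlier} if $f^*$ has margin below $\theta$ on it. If we knew the outliers, we could skip them and run Winnow, which would make $O(K)$ updates. We guess the updates instead, as in the experts construction of Ben-David, P\'al and Shalev-Shwartz~\cite{BPS09}. Guessing their positions in the sample would cost $K\ln(m/K)$ bits. We therefore guess their positions among only those examples on which the current classifier has a small margin. With $O(jK)$ bits we reach a classifier that fails on non-outliers of mass $O(2^{-j}\tau+K/m)$.

This approximation of $f^*$ is one-sided. However, a one-sided approximation is either two-sided or has smaller loss than $f^*$. That is enough to select a classifier using chained confidence bounds, in the spirit of Audibert and Bousquet~\cite{AB07}.

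\paragraph{Averaging Without Taking Signs.}
For Theorem~\ref{th:vc} we average large-margin classifiers trained on random subsamples. Leave-one-out analyses of such bagging appear in~\cite{Mon26,HS26}, and a random subsample is read as a vector of Rademacher signs in~\cite{MQZ26}. These works count mistakes. That does not suffice for us, since one vote of value $-1$ cancels $1/\theta$ votes of value $\theta$. We bound the amount by which the margin falls short of $\theta$, using a Rademacher average weighted by the expected shortfalls themselves.

\section{A Lower Bound for All Margin Loss Minimizers}\label{sec:lower}
In this section we derive Theorem~\ref{th:lower} from Lemma~\ref{l:hyp}, which is proved in Section~\ref{sec:hyp}. Let $k$ be the power of two in $(K/288,K/144]$, and let $r$ be the least power of two that is at least $\max\{2^{80},e^{\Lambda/4}\}$. Since $\Lambda\ge1$, and since $m/K\ge\ln^2K$ is large when $N$ is,
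\begin{equation}\label{eq:r}
\Lambda/4\le\ln r=O(\Lambda),\qquad r\le2\min\{N,m/K\}^{1/4},\qquad r\tau\le2^{80}.
\end{equation}
We will apply Lemma~\ref{l:hyp} to a set $Y$ of at most $kr\le N^3$ points. We then add a point $\xi_+$ on which all hypotheses equal $1$, and a point $\xi_-$ on which all equal $-1$. If $|\H|<N$, we add copies of a hypothesis that differ only on further points of probability zero. Thus $\ln|\H|=\Theta(\ln N)$.

Every label is $1$. The distribution $\D$ spreads mass $1/4$ uniformly over $W$. The masses of $Y$, $Y'$ and $\xi_-$ are specified below, and $\xi_+$ receives what is left.

\begin{claim}\label{c:regular}
With probability at least $99/100$, every $f\in C(\H)$ that gives up at most $m/5000$ of the samples lying in $W$ satisfies~\eqref{eq:regular}.
\end{claim}
\begin{proof}
The restrictions of voting classifiers to $W$ span a space of dimension $O(r^2/\theta^2)$, which is $O(m/\ln N)$ by~\eqref{eq:r}. So the sets $\{w\in W:f(w)<\theta\}$ form a family of VC-dimension $O(m/\ln N)$. By uniform convergence, with probability at least $99/100$ the empirical and true masses of all these sets differ by at most $10^{-4}$. If $f$ gives up at least a $1/576$ fraction of $W$, its set has true mass at least $1/2304$, and hence empirical mass above $1/5000$. The claim now follows from Lemma~\ref{l:hyp}.
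\end{proof}

\subsection{Proof for Small Margin Loss}
Assume $\tau\le10^{-5}K\Lambda/m$. Let $Y$ be a single group of size $n=kr$. Each point of $Y$ gets mass $p$, where $(1-p)^m=2/r$. Then $\frac{\ln(r/2)}{2m}\le p\le\frac{\ln r}{m}$, and $Y$ has mass at most $1/4$ by~\eqref{eq:r}. We spread mass $1/4$ uniformly over $Y'$ and give $\xi_-$ mass zero.

Let $U$ be the set of unsampled points of $Y$. Its size has mean $2k$. It is a sum of negatively correlated indicators, so its variance is at most $2k$. Hence $k\le|U|\le3k$, except with probability $2/k$. Next, put $a=m/K\ge\ln^2K$. The probability that some mirror is unsampled is at most
\[
kr\,e^{-m/(4kr)}\le\exp\left(\sqrt a+\ln a-a^{3/4}\right)\le1/100 .
\]
So with probability at least $9/10$ we have $k\le|U|\le3k$, every mirror is sampled, and the event of Claim~\ref{c:regular} holds. Fix such a sample.

Any $k$-subset $A\subseteq U$ gives $\L_S^\theta(f_A)=0$, which proves the first point of the theorem. Now let $f$ be any voting classifier with $\L_S^\theta(f)=0$. It satisfies~\eqref{eq:regular} and gives up no mirror, so $f\ge-6\theta$ on $Y$. Also $f\ge\theta$ on $Y\setminus U$. If $f$ is negative on $q$ points of $Y$, then
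\[
4\theta k\le\sum_{x\in Y}(\theta-f(x))\le\theta|U|+6\theta q\le3\theta k+6\theta q .
\]
Therefore $q\ge k/6$, and
\[
\L_\D(f)\ge\frac{kp}{6}\ge\frac{k\ln(r/2)}{12m}\ge3\cdot10^{-5}\,\frac{K\Lambda}{m}.
\]
By the assumption on $\tau$, this proves the second point.

\subsection{Proof for Large Margin Loss}
Assume $\tau>10^{-5}K\Lambda/m$, and put $\tau'=2^{-93}\tau$. By~\eqref{eq:r}, $r\tau'\le1/5000$. Let $Y$ consist of $\ell=\lfloor cK\rfloor$ groups of size $n=r$. Here $c\le1/288$ is a positive constant, small enough that
\[
\mu:=\tau'm/\ell\ge2\ln r .
\]
Such a constant exists because $\ln r=O(\Lambda)$. Put $\eps=\sqrt{\ln r/(18\mu)}$, so that $\eps\le1/6$ and $\eps^2\mu\ge3$. Each point of $Y$ gets mass $\tau'/\ell$, and is thus sampled $\mu$ times in expectation. Mirrors get mass zero, and $\xi_-$ gets mass $\nu=\tau-(1-\eps/4)\tau'\le1/2$.

For a group $G$, let $V_G$ be the number of occurrences in $S$ of its least sampled point, and let $V=\sum_GV_G$.

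\begin{claim}\label{c:counts}
Each of the following holds with probability at least $99/100$.
\begin{enumerate}
\item $V\le(1-\eps/2)\tau'm$.
\item The point $\xi_-$ is sampled at most $(\nu+\eps\tau'/4)m$ times.
\item At most $\eps\ell/8$ groups contain an unsampled point.
\end{enumerate}
\end{claim}

We first finish the proof of the theorem. Fix a sample for which the events of Claims~\ref{c:regular} and~\ref{c:counts} hold, and let $A$ contain a least sampled point of each group. Besides the copies of $\xi_-$, the classifier $f_A$ gives up at most $V$ samples. So
\[
\L_S^\theta(f_A)\le(1-\eps/2)\tau'+\nu+\eps\tau'/4=\tau .
\]

Now let $f$ minimize $\L_S^\theta$. Every voting classifier gives up $\xi_-$, so $f$ gives up at most $V\le m/5000$ other samples. It therefore satisfies~\eqref{eq:regular}. In particular it gives up a point of each group $G$, which costs at least $V_G$ samples. The total is at most $V$, so the cost in each group is exactly $V_G$. If all points of $G$ are sampled, it follows that $f$ gives up exactly one point $x\in G$. By~\eqref{eq:regular} we then have $\theta-f(x)\ge4\theta$, so $f(x)<0$. Since also $f(\xi_-)=-1$,
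\[
\L_\D(f)\ge\nu+\left(1-\frac\eps8\right)\tau'=\tau+\frac{\eps\tau'}{8}=\tau+\frac18\sqrt{\frac{\tau'\ell\ln r}{18m}}=\tau+\Omega\left(\sqrt{\frac{\tau K\Lambda}{m}}\right).
\]
By the assumption on $\tau$, the last term is also $\Omega(K\Lambda/m)$. To complete the proof of Theorem~\ref{th:lower}, it remains to prove the claim.

\begin{proof}[Proof of Claim~\ref{c:counts}]
We use the reverse Chernoff bound of Klein and Young~\cite{KY15}: if $X\sim\mathrm{Bin}(m,p)$, where $p,\eps\le1/2$ and $\eps^2pm\ge3$, then $\Pr[X\le(1-\eps)pm]\ge e^{-9\eps^2pm}$. It shows that a given point of $Y$ is sampled at most $(1-\eps)\mu$ times with probability at least $r^{-1/2}$. Multinomial counts are negatively associated~\cite{DR98}, so
\[
\Pr[V_G>(1-\eps)\mu]\le(1-r^{-1/2})^r\le r^{-1/2}.
\]
Moreover, $V_G$ is at most the average count in $G$, which has mean $\mu$ and variance at most $\mu/r$. Hence
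\[
\E\left[(V_G-(1-\eps)\mu)_+\right]\le\eps\mu/\sqrt r+\sqrt{\mu/r}\le2\eps\mu/\sqrt r .
\]
Summing over the groups and applying Markov's inequality gives $\Pr[V>(1-\eps/2)\ell\mu]\le4/\sqrt r$. As $\ell\mu=\tau'm$, this proves the first point.

By Chebyshev's inequality, the second point fails with probability at most
\[
\frac{16\tau m}{(\eps\tau'm)^2}=\frac{16\tau}{\eps^2\mu\,\ell\,\tau'}=O(1/\ell),
\]
which is small for large $N$. Finally, a group contains an unsampled point with probability at most $re^{-\mu}\le e^{-\mu/2}$. By Markov's inequality, the third point fails with probability at most $8e^{-\mu/2}/\eps\le8\sqrt\mu\,e^{-\mu/2}\le1/100$, since $\mu\ge100$.
\end{proof}

\section{Voting Classifiers with Optimal Error}\label{sec:upper}
In this section we prove Theorems~\ref{th:finite} and~\ref{th:vc}. For an example $z=(x,y)$ we abbreviate $yf(x)$ to $f(z)$, and we write $S=(z_1,\dots,z_m)$.

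Both proofs use the following standard fact. Let $X_1,\dots,X_n$ be indicators adapted to a filtration, and let $p_t$ be the conditional mean of $X_t$ given the past. The conditional mean of $e^{-X_t}$ is at most $e^{-p_t/2}$, so $\E\exp\sum_t(p_t/2-X_t)\le1$. Thus for every $\lambda>0$,
\begin{equation}\label{eq:forward}
\Pr\Big[\sum_tp_t>2\sum_tX_t+2\lambda\Big]\le e^{-\lambda}.
\end{equation}

\subsection{Proof for Finite Hypothesis Sets}
Put $\kappa=\lceil8\theta^{-2}\ln|\H|+\ln(8/\delta)\rceil$, $n=\lfloor m/2\rfloor$ and $\rho=\kappa/n$. We may assume $n\ge\kappa$, since otherwise Theorem~\ref{th:finite} is trivial. Write
\[
E(f)=\{z:f(z)<\theta/2\},\qquad A=\{z:f^*(z)<\theta\},
\]
so that $\D(A)=\tau$. The first half of the sample is used to build lists of candidates.

\begin{lemma}\label{l:lists}
From $z_1,\dots,z_n$, and without knowing $f^*$ or $\tau$, one can construct sets $\G_1,\G_2,\ldots\subseteq C(\H)$ with $|\G_j|\le e^{4j\kappa}$ such that the following holds with probability at least $1-2e^{-\kappa}$. For every $j\ge1$, some $g_j\in\G_j$ satisfies
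\[
\D(E(g_j)\setminus A)\le\eps_j:=8\cdot2^{-j}\tau+4\rho .
\]
\end{lemma}

We show how to select a candidate before proving the lemma.

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Condition on the first $n$ examples, and let $P$ be the empirical distribution of the next $n$. A \emph{chain} is a sequence $\mathbf g=(g_1,\dots,g_j)$ with $g_i\in\G_i$ and $1\le j\le\lceil\log_2n\rceil$. For a chain, put $E_0=\emptyset$, $E_i=E(g_i)$ and $\Delta_i=E_i\triangle E_{i-1}$.

There are at most $e^{8i\kappa}$ possible pairs $(E_{i-1},E_i)$. Apply Bernstein's inequality to $\one_{E_i}-\one_{E_{i-1}}$ and to $\one_{\Delta_i}$, allowing failure probability $e^{-10i\kappa}$ per pair. With probability at least $1-e^{-\kappa}$ we obtain, for all $i$ and all pairs,
\begin{align*}
&\big|(\D-P)(E_i)-(\D-P)(E_{i-1})\big|=O\big(\sqrt{i\rho\,\D(\Delta_i)}+i\rho\big),\\
&\D(\Delta_i)\le2P(\Delta_i)+O(i\rho),\qquad P(\Delta_i)\le2\D(\Delta_i)+O(i\rho).
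\end{align*}
Define $\pi(\mathbf g)=C\sum_{i=1}^j\big(\sqrt{i\rho P(\Delta_i)}+i\rho\big)$ for a large enough constant $C$. Summing over $i$ shows that every chain satisfies
\begin{equation}\label{eq:pen}
|\D(E_j)-P(E_j)|\le\pi(\mathbf g)=O\Big(\sum_{i=1}^j\big(\sqrt{i\rho\,\D(\Delta_i)}+i\rho\big)\Big).
\end{equation}
The algorithm finds a chain that minimizes $P(E_j)+\pi(\mathbf g)$ and outputs its last element. By~\eqref{eq:pen},
\begin{equation}\label{eq:oracle}
\L_\D^{\theta/2}(f_{\A,S})\le\D(E_j)+2\pi(\mathbf g)\qquad\text{for every chain }\mathbf g=(g_1,\dots,g_j).
\end{equation}

It remains to exhibit a good chain. Take $g_1,g_2,\dots$ from Lemma~\ref{l:lists}. Let $J$ be the least positive integer with $2^J\ge\sqrt{\tau/\rho}$, and note that $J\le\lceil\log_2n\rceil$. End the chain at the first $j\in[J]$ with $\D(E_j)\le\tau$, or at $j=J$ if there is none. Put $s=(\tau-\D(E_j))_+$. In both cases
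\begin{equation}\label{eq:end}
\D(E_j)+s\le\tau+\eps_J\le\tau+8\sqrt{\tau\rho}+4\rho .
\end{equation}
We have the identity $\D(E_i\triangle A)=2\D(E_i\setminus A)+\tau-\D(E_i)$. Its right-hand side is at most $2\eps_i$ for $0\le i<j$, where $\eps_0=8\tau+4\rho$, and at most $2\eps_j+s$ for $i=j$. Hence $\D(\Delta_i)\le4\eps_{i-1}$ for $i<j$, and $\D(\Delta_j)\le4\eps_{j-1}+s$. Since $\sum_i\sqrt{i2^{-i}}$ converges, \eqref{eq:pen} and the AM--GM inequality give
\[
2\pi(\mathbf g)=O\big(\sqrt{\tau\rho}+J^2\rho+\sqrt{J\rho s}\big)\le s+O\big(\sqrt{\tau\rho}+J^2\rho\big).
\]
Finally, $J^2\le2^{J+1}\le4+4\sqrt{\tau/\rho}$. Combining this with \eqref{eq:oracle} and~\eqref{eq:end} yields $\L_\D^{\theta/2}(f_{\A,S})\le\tau+O(\sqrt{\tau\rho}+\rho)$. The total failure probability is at most $3e^{-\kappa}\le\delta$.
\end{proof}

We now construct the lists. Given a set $I$ of positive integers, make one pass over $z_1,\dots,z_n$, maintaining $f=\sum_h\alpha_hh$ and starting from uniform weights. An \emph{alarm} occurs at time $t$ if the current classifier has $f(z_t)<\theta/2$. Number the alarms $1,2,\dots$ as they occur. At an alarm whose number lies in $I$, \emph{update} by multiplying each $\alpha_h$ by $e^{\theta h(z_t)/2}$ and normalizing. At all other times do nothing. Let $f_I$ be the final classifier, and set
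\[
\G_j=\{f_I: I\subseteq[2^{j+2}\kappa],\ |I|\le\kappa\}.
\]
Then $|\G_j|\le(e2^{j+2})^\kappa\le e^{4j\kappa}$.

For the analysis, consider the \emph{reference run}, which updates at an alarm exactly when $z_t\notin A$. Let $f_t$ be its classifier just before it reads $z_t$. The next claim is the usual mistake bound for Winnow.

\begin{claim}\label{c:winnow}
The reference run makes at most $\kappa$ updates.
\end{claim}
\begin{proof}
Let $\alpha^*$ be the weights of $f^*$. The relative entropy $\sum_h\alpha_h^*\ln(\alpha^*_h/\alpha_h)$ is nonnegative, and initially at most $\ln|\H|$. By Hoeffding's lemma, an update on $z_t$ decreases it by
\[
\frac\theta2f^*(z_t)-\ln\sum_h\alpha_he^{\theta h(z_t)/2}\ \ge\ \frac{\theta^2}{2}-\frac\theta2f_t(z_t)-\frac{\theta^2}{8}\ \ge\ \frac{\theta^2}{8}.
\]
So there are at most $8\theta^{-2}\ln|\H|$ updates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lists}]
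Given the past, the reference run updates at time $t$ with probability $p_t=\D(E(f_t)\setminus A)$. By Claim~\ref{c:winnow} and~\eqref{eq:forward}, we have $\sum_{t\le n}p_t\le4\kappa$ except with probability $e^{-\kappa}$.

Let $n_j=\min\{n,\lceil2^{j-1}\kappa/\tau\rceil\}$, with $n_j=n$ if $\tau=0$. The number $B_j$ of indices $t\le n_j$ with $z_t\in A$ is binomial with mean at most $2^j\kappa$. So $\E e^{B_j}\le\exp(2\cdot2^j\kappa)$, and $\Pr[B_j>3\cdot2^j\kappa]\le\exp(-2^j\kappa)$. These probabilities sum over $j\ge1$ to at most $e^{-\kappa}$.

Suppose that none of these failures occurs. Up to time $n_j$, the reference run has at most $B_j+\kappa\le2^{j+2}\kappa$ alarms. Fix $t\le n_j$, and let $I$ contain the numbers of the alarms at which it updates before time $t$. The run defined by $I$ agrees with the reference run before time $t$ and never updates afterwards. Hence $f_t=f_I\in\G_j$. By averaging, some $t\le n_j$ has $p_t\le4\kappa/n_j\le\eps_j$, and we take $g_j=f_t$.
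\end{proof}

\subsection{Proof for Bounded VC-Dimension}
Let $\B$ map a finite multiset of examples to a voting classifier with margin at least $\theta$ on all of them, whenever one exists. We make the usual measurability assumptions. For a sequence $T$ of $t$ examples, define
\[
F_T=\E_I[\B(T_I)]\in C(\H),
\]
where $I$ is a uniformly random subset of $[t]$ and $T_I$ is the corresponding subsample. Note that $F_T$ does not depend on the order of $T$. Let $T^{-i}$ be $T$ with its $i$th example removed.

\begin{lemma}\label{l:loo}
If some voting classifier has margin at least $\theta$ on all of $T=(z_1,\dots,z_t)$, then at most $Q=O(d/\theta^2)$ indices $i$ satisfy $F_{T^{-i}}(z_i)<3\theta/4$.
\end{lemma}

The theorem follows from the lemma by the martingale argument of Aden-Ali \etal~\cite{ACSZ23} and a validation step.

\begin{proof}[Proof of Theorem~\ref{th:vc}]
Let $n=\lfloor m/3\rfloor$. We may assume $n\ge2$. To generate a candidate, pick $t\in\{n+1,\dots,2n\}$ uniformly at random, run $\B$ on $\lceil32\theta^{-2}\ln n\rceil$ independent uniformly random subsamples of $S_{<t}=(z_1,\dots,z_{t-1})$, and average the results. The algorithm generates $\lceil\log_2(4/\delta)\rceil$ independent candidates. It returns the one with the smallest $\theta/2$-margin loss on $z_{2n+1},\dots,z_{3n}$.

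For $n<t\le2n$, let $X_t$ indicate that $F_{S_{<t}}(z_t)<3\theta/4$. Condition on the multiset $\{z_1,\dots,z_t\}$ and on $z_{t+1},\dots,z_{2n}$. This determines $X_{t+1},\dots,X_{2n}$, and by exchangeability and Lemma~\ref{l:loo}, the conditional probability of $X_t=1$ is at most $Q/n$. Hence
\[
\E\exp\Big(\sum_tX_t\Big)\le(1+2Q/n)^n\le e^{2Q}.
\]
By Markov's inequality and~\eqref{eq:forward}, with probability at least $1-\delta/2$,
\[
\frac1n\sum_{t=n+1}^{2n}\L_\D^{3\theta/4}(F_{S_{<t}})\le\eps:=\frac{4Q+4\ln(4/\delta)}{n}.
\]
Suppose this holds. For fixed $t$ and $z$, Hoeffding's inequality shows that a candidate's margin on $z$ is below $F_{S_{<t}}(z)-\theta/4$ with probability at most $1/n$. So a candidate $g$ has $\E\L_\D^{\theta/2}(g)\le\eps+1/n$. By Markov's inequality and independence, with probability at least $1-\delta/4$ some candidate has $\L_\D^{\theta/2}(g)\le2(\eps+1/n)$. Finally, by the Chernoff bound and a union bound, with probability at least $1-\delta/4$ the true and validation losses of all candidates agree up to a factor $2$ and an additive $O(\ln(e/\delta)/n)$. The returned candidate then has loss $O(\eps)$.
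\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:loo}]
For independent uniform signs $\sigma_i$ and every nonzero $a\in\mathbb R^t$,
\begin{equation}\label{eq:dudley}
\E\sup_{f\in C(\H)}\sum_i\sigma_ia_if(z_i)=\E\sup_{h\in\H}\sum_i\sigma_ia_ih(z_i)=O\big(\sqrt d\,\|a\|_2\big).
\end{equation}
This is Dudley's entropy bound, combined with the fact that $\H$ has $L_2$ covering numbers $(2/u)^{O(d)}$ at scale $u\le1$ under every probability measure, here the one with weights $a_i^2/\|a\|_2^2$; see~\cite[Chapter~8]{Ver18}.

Put $w_i(I)=(\theta-\B(T_I)(z_i))_+$ and $a_i=\E_I[w_i(I)]$. Let $\sigma_i=-1$ if $i\in I$, and $\sigma_i=1$ otherwise. These are independent uniform signs, and $w_i(I)=0$ whenever $\sigma_i=-1$. Therefore
\[
\|a\|_2^2=\E\sum_i\sigma_ia_iw_i(I)\le\E\sup_{f\in C(\H)}\sum_i\sigma_i\big(a_i\theta-a_if(z_i)\big)_+=O\big(\sqrt d\,\|a\|_2\big).
\]
The last step uses~\eqref{eq:dudley} and the contraction inequality~\cite{LT91}, which says that applying a $1$-Lipschitz map to each coordinate does not increase such an expected supremum. We conclude that $\|a\|_2^2=O(d)$.

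On the other hand, $\theta-F_{T^{-i}}(z_i)\le\E[w_i(I)\mid i\notin I]=2a_i$. So every index counted in the lemma has $a_i>\theta/8$, and there are $O(d/\theta^2)$ of them.
\end{proof}

\section{Construction of the Hypothesis Set}\label{sec:hyp}
It remains to prove Lemma~\ref{l:hyp}. We first build a small set of hypotheses that sum to zero on every group. We then use the anchors to shift their values by a prescribed amount. Both steps rely on a standard fourth moment estimate.

\begin{claim}\label{c:anti}
If $\E Z=0$, $\E Z^2=s^2>0$ and $\E Z^4\le36s^4$, then $\Pr[Z>s/24]\ge1/576$.
\end{claim}
\begin{proof}
H\"older's inequality gives $\E|Z|\ge s^3/\sqrt{\E Z^4}\ge s/6$, and hence $\E Z_+\ge s/12$. By Cauchy--Schwarz, $\E Z_+\le s/24+s\sqrt{\Pr[Z>s/24]}$.
\end{proof}

The next claim is a version of a result of Giannopoulos and Hartzoulaki~\cite{GH02}. We include a short proof via $\eps$-nets, a method used for convex hulls in~\cite{Nas19}.

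\begin{claim}\label{c:cube}
For every $u\le N^3$ there is a set $\H_0\subseteq\{-1,1\}^u$ of size $N^{O(1)}$ whose convex hull contains every $v$ with $\|v\|_\infty\le1/2$ and $\|v\|_2^2\le\ln N$.
\end{claim}
\begin{proof}
Let $P_0$ be the uniform distribution on $\{-1,1\}^u$, and let $P_v$ be the product distribution with mean $v$. Fix $\lambda\in\mathbb R^u\setminus\{0\}$ and let $R=\{h:\langle\lambda,h-v\rangle\ge0\}$. Under $P_v$, the variables $h_i-v_i$ are independent, centered, bounded by $3/2$ and of variance at least $3/4$. So $Z=\langle\lambda,h-v\rangle$ has $\E Z^4\le3(\E Z^2)^2$, and Claim~\ref{c:anti} gives $P_v(R)\ge1/576$. By Cauchy--Schwarz,
\[
P_v(R)^2\le P_0(R)\prod_i(1+v_i^2)\le N P_0(R).
\]
Thus $P_0(R)\ge\eps:=1/(576^2N)$. Halfspaces have VC-dimension $u+1$, so by the $\eps$-net theorem~\cite{HW87} some set $\H_0$ of $O((u/\eps)\ln(u/\eps))$ sign vectors meets every halfspace of $P_0$-measure at least $\eps$. No hyperplane can then strictly separate $v$ from $\H_0$.
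\end{proof}

\begin{claim}\label{c:balanced}
There is a set $\H_1$ of $N^{O(1)}$ hypotheses on $Y$, each summing to zero on every group, such that $g_A:=12\theta(1/r-\one_A)\in C(\H_1)$ for every $A$ as in Lemma~\ref{l:hyp}.
\end{claim}
\begin{proof}
Identify each group with the vector space $\mathbb F_2^{\log_2n}$. Each nonzero vector $j$ splits $Y$ into pairs $\{x,x+j\}$. Choose one point from each pair, place the set $\H_0$ of Claim~\ref{c:cube} on the chosen points, and extend its members by $h(x+j)=-h(x)$. Let $\H_1$ be the union of these sets over all $j\ne0$. Its members sum to zero on every group.

Consider $g^{(j)}(x)=12\theta(\one_A(x+j)-\one_A(x))$. For $j\neq0$, this function takes opposite values on the two points of each pair, and it is nonzero on at most $|A|$ pairs. As $12\theta\le1/2$ and $144\theta^2|A|\le\ln N$, it lies in $C(\H_1)$. So does $g^{(0)}=0$. The average of $g^{(j)}$ over all $n$ vectors $j$ is $g_A$.
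\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hyp}]
Extend each $h\in\H_1$ to the mirrors by $h(x')=h(x)$. Put $\eta=\theta/r$, and define offsets
\[
b(x)=\theta-5\eta,\qquad b(x')=7\theta-5\eta\qquad(x\in Y).
\]
Let $M$ be the least even integer that is at least $(55/\eta)^2$. Since $|b|\le1/2$, there are functions $b_t:Y\cup Y'\to\{-1,1\}$, for $M/2<t\le M$, such that $|\frac1M\sum_tb_t-b|\le1/M$ everywhere.

The anchors are the subsets of $[M]$ of size $q=\lfloor(1-\theta)M/2\rfloor$. Each hypothesis has a \emph{type} $t\in[M]$, and it equals $-1$ on an anchor $w$ exactly when $t\in w$. For each $t\le M/2$ and each $h\in\H_1$, we include a hypothesis of type $t$ that equals $h$ on $Y\cup Y'$. For each $t>M/2$, we include a single hypothesis of type $t$, which equals $b_t$ there. The resulting set $\H$ has size $N^{O(1)}$, and it has $M=O(r^2/\theta^2)$ restrictions to $W$.

Every $f\in C(\H)$ can be written as $\sum_t\alpha_tf_t$, where $\alpha$ is a probability vector and $f_t$ is a convex combination of hypotheses of type $t$. Put $v_t=\alpha_t-1/M$, and let $g\in C(\H_1)$ be the restriction of $\frac2M\sum_{t\le M/2}f_t$ to $Y\cup Y'$. Then
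\begin{align}
&|f-b-g/2|\le\|v\|_1+1/M&&\text{on }Y\cup Y',\label{eq:onY}\\
&f(w)=1-\frac{2q}{M}-2\sum_{t\in w}v_t&&\text{for }w\in W,\label{eq:onW}
\end{align}
and $\theta\le1-2q/M\le\theta+2/M$.

For the first point of the lemma, take $v=0$, and let $f_t$ agree with $g_A$ for all $t\le M/2$. By~\eqref{eq:onW}, no anchor is given up. By~\eqref{eq:onY}, we have $f(x)\ge\theta-6\theta\one_A(x)$ and $f(x')\ge\theta$ for all $x\in Y$.

For the second point, let $w$ be a uniformly random anchor and $Z=\sum_{t\in w}v_t$. Then $\E Z=0$ and
\[
s^2:=\E Z^2=\frac{q(M-q)}{M(M-1)}\|v\|_2^2\ge\frac15\|v\|_2^2 .
\]
The mean of a convex function of a sum sampled without replacement is at most its mean under sampling with replacement~\cite[Theorem~4]{Hoe63}. Therefore
\[
\E Z^4\le\frac qM\|v\|_4^4+\frac{3q^2}{M^2}\|v\|_2^4\le\frac54\|v\|_2^4\le36s^4 .
\]
By~\eqref{eq:onW}, $f$ gives up $w$ whenever $Z>1/M$. If $f$ gives up less than a $1/576$ fraction of $W$, Claim~\ref{c:anti} thus forces $s<24/M$. Consequently $\|v\|_1\le\sqrt M\|v\|_2\le54/\sqrt M$, and \eqref{eq:onY} gives $|f-b-g/2|\le\eta$ on $Y\cup Y'$.

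Since $g$ sums to zero on each group, the average of $f$ over a group is at most $\theta-4\eta$. Since $g(x')=g(x)$, we also have $f(x)\ge f(x')-6\theta-2\eta\ge f(x')-7\theta$. These are the two inequalities in~\eqref{eq:regular}.
\end{proof}

\section{Conclusions}
The best excess error that a learned voting classifier can guarantee is $\Theta(K/m+\sqrt{\tau K/m})$. Minimizing the empirical margin loss does not achieve it, however ties are broken, whereas an algorithm that settles for half the margin does. Two questions remain open. The first is whether Theorem~\ref{th:finite} holds for $\tau>0$ with the VC-dimension in place of $\ln|\H|$. The second is whether a single run of a simple boosting algorithm can achieve the bound of Theorem~\ref{th:vc}.

\end{document}
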